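# On 1-Local Contractions and Discounted Dynamic Programming beyond the Contraction Range

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study 1-local contractions with constant $\beta$ in the space of Matkowski and Nowak (2011), whose norm is a weighted sum $\sum_j w_j\|\phi\|_j$ of seminorms. We drop the growth condition that makes such mappings Banach contractions. If $\sum_j w_j\beta^{-j}=\infty$, then a 1-local contraction of this space into itself has a unique fixed point as soon as one orbit is bounded along a set of times of positive upper Banach density. Successive approximations need not converge. There are counterexamples for every convergent series and, with suitable weights, for every set of density zero. For regular weights, any single orbit decides whether a fixed point exists. The results are applied to the Bellman equation with bounded or light-tailed shocks and to a model of optimal growth.

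**Key words:** Local contraction, Bellman equation, unbounded returns, value iteration, upper Banach density

**JEL Classification Numbers:** C61, C62, D90

## 1. Introduction

For bounded returns, discounted dynamic programming rests on the Banach contraction principle, see Blackwell (1965). Several methods are available for unbounded returns. Weighted supremum norms were used by Wessels (1977), Boyd III (1990) and, more recently, Toda (2023). Kamihigashi (2014) and Peng et al. (2026) exploit monotonicity. Rincón-Zapatero and Rodríguez-Palmero (2003, 2009) proposed local contractions, defined by a family of seminorms. Their approach was developed by Martins-da-Rocha and Vailakis (2010), Matkowski and Nowak (2011) and Rincón-Zapatero (2024). A related theorem is due to Kozlov et al. (2010). All these contraction theorems obtain the fixed point as the limit of successive approximations.

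Our starting point is Proposition 2 of Matkowski and Nowak (2011), whose statements we cite by their numbers in the 2008 working paper. They add up the seminorms to a norm $\sum_j w_j\|\phi\|_j$ and show that a 1-local contraction is a Banach contraction in this norm if $\gamma:=\beta\sup_j w_j/w_{j+1}<1$. We ask what remains true for $\gamma\ge 1$. *Does boundedness of the iterates in this norm still force a fixed point, and for how many iterates must it be known?*

For nonexpansive mappings of uniformly convex spaces, a bounded orbit yields a fixed point by a theorem of Browder and Petryshyn (1966). Here the norm is of $\ell^1$ type, and the mapping may expand distances. Nevertheless, both parts of the question have exact answers.

- If $\sum_j w_j\beta^{-j}=\infty$, it suffices that one orbit of a 1-local contraction of the space into itself be bounded along a set of positive upper Banach density (Proposition 1 and Corollary 1). Neither condition can be weakened (Examples 2 and 3).
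- If, in addition, $w_j\beta^{-j}$ is nonincreasing and satisfies a doubling condition, there is a dichotomy. Either all orbits converge to a fixed point in a weighted mean, or all orbits visit every ball with density zero (Proposition 2).

The orbit in question may oscillate forever (Example 1). In that case none of the contraction theorems quoted above applies to a set containing it.

The combinatorial tool comes from linear dynamics. Bayart and Ruzsa (2015) used difference sets to characterize frequently hypercyclic weighted shifts, and Bès et al. (2016) extended their argument to upper Banach density. Lemma 1, and the idea of playing it against a bounded weighted sum, are essentially theirs. We view a 1-local contraction as a nonlinear backward shift and use the lemma to construct a fixed point.

Section 2 contains the examples and Section 3 the fixed point results. Section 4 treats the Bellman equation. Section 5 covers other norms and unbounded shocks, and Section 6 deals with optimal growth.

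## 2. Local contractions: three examples

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$, and fix $\beta\in(0,1)$. Let $X$ be the union of an increasing sequence of nonempty sets $K_j$. Let $F(X)$ be a vector space of real functions on $X$ for which the seminorms
$$\|\phi\|_j:=\sup_{x\in K_j}|\phi(x)|,\qquad j\in\mathbb N,$$
are finite. Convergence in every seminorm is called *local convergence*, and we assume that $F(X)$ is complete for it. Two cases are of main interest:

- the space $C(X)$ of continuous functions, when $X$ is metric and the $K_j$ are compact sets whose interiors cover $X$;
- the space $M(X)$ of measurable functions bounded on each $K_j$, when the $K_j$ are measurable.

Given weights $w_j\ge0$, infinitely many of them positive, put
$$\|\phi\|:=\sum_{j=1}^\infty w_j\|\phi\|_j,\qquad F_w(X):=\{\phi\in F(X):\|\phi\|<\infty\}.\tag{1}$$
The symbols $C_w(X)$ and $M_w(X)$ have the corresponding meaning. For sets and sequences of functions, "bounded" refers to the norm (1). A mapping $T$ from a set $G\subset F(X)$ into $F(X)$ is a *1-local contraction* if
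$$\|T\phi-T\psi\|_j\le\beta\|\phi-\psi\|_{j+1}\qquad\text{for all }\phi,\psi\in G,\ j\in\mathbb N.\tag{2}$$
Put $b_j:=w_j\beta^{-j}$ and $B_N:=b_1+\dots+b_N$. Our basic condition is
$$\sum_{j=1}^\infty b_j=\infty.\tag{3}$$

Matkowski and Nowak (2011) take $w_j=1/(m_jc^j)$, where $c>1$ and $m_j$ increases to infinity. For positive weights we have $\gamma=\sup_j b_j/b_{j+1}$. If $\gamma<\infty$, then (2) gives
$$\|T\phi-T\psi\|\le\gamma\|\phi-\psi\|.\tag{4}$$
Their condition $\gamma<1$ makes $b_j$ grow geometrically, whereas (3) allows $b_j\to0$.

We call $\{b_j\}$, and the corresponding weights, *regular* if $\{b_j\}$ is positive and nonincreasing and $b_j\le\kappa b_{2j}$ for some $\kappa$ and all $j$. Then $1\le\gamma\le\kappa$, and the weights have the form $1/(m_jc^j)$ for any $c\in(1,1/\beta)$. An example is $b_j=1/j$.

Further examples come from the decreasing probability vectors
$$g_N(j):=\frac{N}{(j+N-1)(j+N)},\qquad j\in\mathbb N,$$
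which satisfy $g_N(1)=1/(N+1)$ and $g_N(j)\le4g_N(2j)$. For any integers $N_l\ge2^l$, the sequence
$$b_j=\sum_{l=1}^\infty g_{N_l}(j)\tag{5}$$
is regular and satisfies (3).

The *upper Banach density* of $\Lambda\subset\mathbb N_0$ is
$$d^*(\Lambda):=\lim_{N\to\infty}\ \max_{n\ge0}\frac{|\Lambda\cap(n,n+N]|}{N}.$$
A sequence $\{\phi_n\}$ is *often bounded* if $\sup_{n\in\Lambda}\|\phi_n\|<\infty$ for some $\Lambda$ with $d^*(\Lambda)>0$.

If $d^*(Z)=0$ and $\varepsilon>0$, there is a constant $c_\varepsilon$ such that $|Z\cap(n,n+N]|\le\varepsilon N+c_\varepsilon$ for all $n$ and $N$. For every nonincreasing summable sequence $a_j\ge0$, summation by parts then gives
$$\sum_{j\ge1:\ n+j\in Z}a_j\le\varepsilon\sum_{j\ge1}a_j+c_\varepsilon a_1,\qquad n\in\mathbb N_0.\tag{6}$$

The examples use the following *chain*. Let $X=\mathbb N$ and $K_j=\{1,\dots,j\}$. For a real sequence $\{s_j\}$, put
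$$Tv(j):=\beta^{-j}(s_{j+1}-s_j)+\beta v(j+1).$$
This is the Bellman operator of a process that moves from $j$ to $j+1$, and it satisfies (2). Its iterates at the zero function $\mathbf 0$ are $T^n\mathbf 0(j)=\beta^{-j}(s_{j+n}-s_j)$. Its fixed points in $C(X)$ are the functions $\beta^{-j}(\theta-s_j)$, $\theta\in\mathbb R$.

If $\{b_j\}$ is nonincreasing, then $\sum_{j\ge i}w_j\le w_i/(1-\beta)$. Hence, for $v(j)=\beta^{-j}y_j$,
$$\sum_j b_j|y_j|\le\|v\|\le\frac1{1-\beta}\sum_j b_j|y_j|.\tag{7}$$

**Example 1:** (*A bounded orbit that does not converge*) Let $b_j=1/j$, and let $\{s_j\}$ be the indicator of $\{2,4,8,\dots\}$. For $n\in\mathbb N_0$ we have
$$\sum_j\frac{s_{j+n}}{j}=\sum_{l\ge1:\ 2^l>n}\frac1{2^l-n}\le2,$$
because the first term is at most $1$ and every later term is at most $2^{1-l}$. By (7), the orbit $\{T^n\mathbf 0\}$ is bounded. There is exactly one fixed point in $C_w(X)$, given by $\theta=0$. However, $T^n\mathbf 0(1)=s_{n+1}/\beta$ has no limit.

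**Example 2:** (*Condition (3) cannot be weakened*) Take any weights with $\sum_jb_j<\infty$. For the chain with $s_j\equiv0$, the set $E=\{v:|v(j)|\le\beta^{-j}\text{ for all }j\}$ is bounded and invariant. It contains a continuum of fixed points.

Existence fails too. Let $X=\{\partial\}\cup(\mathbb N\times[-1,1])$, where $\partial$ is isolated, and let $K_j=\{\partial\}\cup(\{1,\dots,j\}\times[-1,1])$. Put $\chi_j(t):=\max\{-1,\min\{1,jt\}\}$. Define $Tv(\partial):=\beta v(\partial)$ and
$$Tv(j,t):=\beta^{-j}\chi_j(t)+\beta\big[(1-|\chi_j(t)|)\,v(j+1,t)+|\chi_j(t)|\,v(\partial)\big].$$
This Bellman operator has continuous data and satisfies (2). It leaves invariant the bounded set
$$E=\{v\in C(X): v(\partial)=0,\ |v(j,t)|\le\beta^{-j}\text{ for all }j,t\}.$$
Suppose that $Tv=v$. Then $v(\partial)=0$. For $t\ne0$, the numbers $y_j:=\beta^jv(j,t)-\operatorname{sgn}t$ satisfy $y_j=(1-|\chi_j(t)|)y_{j+1}$. The factor vanishes for large $j$, so all $y_j$ are zero. Thus $v$ is discontinuous, and $T$ has no fixed point in $C(X)$.

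In both cases $E$ is closed under local convergence. Applying $T$ after pointwise truncation onto $E$ gives a 1-local contraction of the whole of $C_w(X)$ into $E$. Its fixed points are those of $T$ in $E$.

**Example 3:** (*Positive density cannot be weakened*) Let $\Lambda\subset\mathbb N_0$ be any set with $d^*(\Lambda)=0$. We construct regular weights satisfying (3) and a chain such that $T$ maps $C_w(X)$ into itself, $\sup_{n\in\Lambda}\|T^n\mathbf 0\|<\infty$, and $T$ has no fixed point in $C_w(X)$.

We may assume that $0,1\in\Lambda$. For $t\in\mathbb N$ put $\ell(t):=t-\max\{n\in\Lambda:n<t\}$. For each $Q$, the set $\{t:\ell(t)\le Q\}$ is covered by finitely many translates of $\Lambda$, so it has density zero.

Let $Q_0=0$. Given $Q_{l-1}$, use (6) to choose $N_l\ge2^l$, and then choose $Q_l>Q_{l-1}$, so that
$$\sup_{n\ge0}\ \sum_{j:\ \ell(n+j)\le Q_{l-1}}g_{N_l}(j)\le2^{-l},\qquad\sum_{j>Q_l}g_{N_l}(j)\le2^{-l}.$$
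Define $b_j$ by (5), and put $s_t:=(-1)^l$ when $Q_{l-1}<\ell(t)\le Q_l$. If $n\in\Lambda$, then $\ell(n+j)\le j$. Hence $s_{n+j}=(-1)^l$ for every $j$ that occurs in neither of the two sums above, and
$$\sum_jg_{N_l}(j)\,|s_{n+j}-(-1)^l|\le2^{2-l},\qquad n\in\Lambda,\ l\in\mathbb N.\tag{8}$$
Using (8) for $n$ and for $0$, we get $\sum_jb_j|s_{n+j}-s_j|\le8$. By (7), $\|T^n\mathbf 0\|\le8/(1-\beta)$ for $n\in\Lambda$. In particular $T\mathbf 0\in C_w(X)$, and (4) shows that $T$ maps $C_w(X)$ into itself. On the other hand, for every $\theta$, (8) with $n=0$ gives
$$\sum_jb_j|\theta-s_j|\ge\sum_l\big(|\theta-(-1)^l|-2^{2-l}\big)=\infty.$$
So no fixed point belongs to $C_w(X)$.

## 3. Fixed points of 1-local contractions

The first lemma is a variant of Theorem 8 and Corollary 9 of Bayart and Ruzsa (2015). We give their argument in the form that we need.

**Lemma 1:** *Let $\Lambda\subset\mathbb N_0$ and $d^*(\Lambda)>0$.*

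*(a) There is $p\in\mathbb N$ such that $d^*(\Lambda\cap(\Lambda-p))>0$.*

*(b) If $a_k\ge0$ and $\sum_{k\ge0}a_k=\infty$, then for some $s\in\mathbb N_0$*
$$\sup_{n\in\Lambda}\ \sum_{k\ge0:\ n+k\in\Lambda}a_{k+s}=\infty.$$

**Proof:** Let $\delta=d^*(\Lambda)$. By a diagonal argument there are intervals $I_l\subset\mathbb N_0$ with $|I_l|\to\infty$ such that the limits
$$\delta_k:=\lim_l\frac{|\Lambda\cap(\Lambda-k)\cap I_l|}{|I_l|},\qquad k\in\mathbb N_0,$$
exist and $\delta_0=\delta$. Put $D:=\{k\ge1:\delta_k>\delta^2/2\}$.

Let $H\subset\mathbb N_0$ have $r$ elements, no two of which differ by an element of $D$. Apply the Cauchy–Schwarz inequality to $n\mapsto\sum_{k\in H}1_\Lambda(n+k)$ on $I_l$, and let $l\to\infty$. We obtain $(r\delta)^2\le r\delta+r^2\delta^2/2$, that is, $r\le2/\delta$.

Take such a set $H$ of maximal size. Then every integer greater than $\max H$ belongs to $H+D$. In particular $D\ne\emptyset$, which proves (a). Moreover, $\sum_{k\in D}a_{k+s}=\infty$ for some $s\in H$.

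Suppose that, for this $s$, the supremum in (b) is a finite number $L$. Sum over $n\in\Lambda\cap I_l$, divide by $|I_l|$ and use Fatou's lemma. This gives $\sum_ka_{k+s}\delta_k\le L\delta$, a contradiction. □

**Lemma 2:** *Let $G\subset F_w(X)$ and let $T:G\to G$ be a 1-local contraction. Then $T$ has the following properties.*

**P1:** *If $\{\phi_l\}$ and $\{\psi_l\}$ are bounded sequences in $G$ and $\phi_l-\psi_l\to\mathbf 0$ locally, then $T^k\phi_l-T^k\psi_l\to\mathbf 0$ locally for each $k$.*

**P2:** *For each $j$ there is a constant $L_j$ such that*
$$\sum_{k=0}^\infty b_{j+k}\|T^k\phi-T^k\psi\|_j\le L_j\|\phi-\psi\|,\qquad\phi,\psi\in G.$$

**P3:** *If $\{b_j\}$ is regular, there is a constant $L$ such that*
$$\sum_{n=1}^Nb_n\|T^n\phi-T^n\psi\|\le L\sum_{m=1}^\infty w_m\|\phi-\psi\|_m\min\{B_m,B_N\},\qquad\phi,\psi\in G,\ N\in\mathbb N.$$

**Proof:** Iterating (2) gives $\|T^k\phi-T^k\psi\|_j\le\beta^k\|\phi-\psi\|_{j+k}$. This implies **P1**. It also implies **P2** with $L_j=\beta^{-j}$, since $b_{j+k}\beta^k=\beta^{-j}w_{j+k}$.

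Put $e_m:=\beta^m\|\phi-\psi\|_m$. The same estimate yields $\|T^n\phi-T^n\psi\|\le\sum_jb_je_{j+n}$. As $b_me_m=w_m\|\phi-\psi\|_m$, property **P3** follows from
$$\sum_{n=1}^{\min\{N,m-1\}}b_nb_{m-n}\le2\kappa\, b_m\min\{B_m,B_N\}.\tag{9}$$
To check (9), note that the larger of the indices $n$ and $m-n$ is at least $m/2$, so its factor is at most $\kappa b_m$. The smaller index does not exceed $\min\{m,N\}$, and it takes each value at most twice. □

The rest of this section uses the contraction property only through **P1**–**P3**.

**Lemma 3:** *Assume (3), let $T$ be as in Lemma 2, and let $p\in\mathbb N$. If $\{\psi_l\}\subset G$ and $\{T^p\psi_l\}$ are bounded and $T^p\psi_l-\psi_l\to\mathbf 0$ locally, then $\{\psi_l\}$ converges locally. In particular, $T^p$ has at most one fixed point.*

**Proof:** By **P1**, $T^{p(i+1)}\psi_l-T^{pi}\psi_l\to\mathbf 0$ locally for each $i\ge0$. Hence $T^{pi}\psi_l-\psi_l\to\mathbf 0$ locally. Let $\|\psi_l\|\le r$ for all $l$. Apply **P2** to $\psi_l$ and $\psi_{l'}$, keeping only the terms $k=0,p,\dots,Np$. We get
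$$\Big(\sum_{i=0}^Nb_{j+pi}\Big)\limsup_{l,l'\to\infty}\|\psi_l-\psi_{l'}\|_j\le2rL_j\qquad\text{for all }j,N.$$
By (3), the series $\sum_ib_{j+pi}$ diverges for all $j$ in some residue class modulo $p$. For these $j$ the upper limit is zero. Since the seminorms increase with $j$, the sequence is Cauchy in each of them, and so it converges locally.

For the last assertion, take a sequence that alternates between two fixed points of $T^p$. □

**Proposition 1:** *Assume (3). Let $G\subset F_w(X)$ and let $T:G\to G$ be a 1-local contraction. Let $E\subset G$ be bounded and closed under local convergence. If*
$$d^*(\{n:T^n\phi\in E\})>0$$
*for some $\phi\in G$, then $T$ has a unique fixed point in $G$, and this point belongs to $E$.*

**Proof:** Put $\phi_n:=T^n\phi$, $\Lambda:=\{n:\phi_n\in E\}$ and $r:=\sup_{\psi\in E}\|\psi\|$. By Lemma 1(a), the set $\Lambda':=\Lambda\cap(\Lambda-p)$ has positive density for some $p\in\mathbb N$. We claim that
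$$\inf_{n\in\Lambda'}\|\phi_{n+p}-\phi_n\|_j=0\qquad\text{for every }j.\tag{10}$$
Suppose that this infimum equals $\varepsilon>0$ for some $j$. Let $s\in\mathbb N_0$ and $n\in\Lambda'$. Both $\phi_n$ and $\phi_{n+p}$ lie in $E$, so **P2** with the index $j+s$ gives
$$\varepsilon\sum_{k\ge0:\ n+k\in\Lambda'}b_{j+s+k}\le\sum_{k\ge0}b_{j+s+k}\|\phi_{n+k+p}-\phi_{n+k}\|_{j+s}\le2rL_{j+s}.$$
For each $s$, this bound is independent of $n$. That contradicts Lemma 1(b), applied to $\Lambda'$ and $a_k=b_{j+k}$. Thus (10) holds.

Choose $n_l\in\Lambda'$ with $\|\phi_{n_l+p}-\phi_{n_l}\|_l<1/l$. By Lemma 3, $\phi_{n_l}$ converges locally to some $\phi^*$, which lies in $E$. By **P1**, $T^p\phi^*=\phi^*$. The point $T\phi^*\in G$ is also fixed by $T^p$, so Lemma 3 gives $T\phi^*=\phi^*$. Uniqueness follows from Lemma 3 with $p=1$. □

**Corollary 1:** *Assume (3) and let $T:F_w(X)\to F_w(X)$ be a 1-local contraction. If some orbit is often bounded, then $T$ has a unique fixed point $\phi^*$. If the whole orbit of $\phi$ is bounded, then*
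$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N\|T^n\phi-\phi^*\|_j=0\qquad\text{for every }j.$$

**Proof:** By Fatou's lemma, closed balls are closed under local convergence. So the first assertion follows from Proposition 1.

The set $\{\psi:\|\psi\|\le r,\ \|\psi-\phi^*\|_j\ge\varepsilon\}$ is also bounded and closed under local convergence, and it contains no fixed point. Hence every orbit visits it with density zero. Since $\|\cdot\|_j$ is bounded on balls, the second assertion follows. □

**Proposition 2:** *Let $\{b_j\}$ be regular and satisfy (3), and let $T:F_w(X)\to F_w(X)$ be a 1-local contraction. Then exactly one of the following holds.*

*(i) $T$ has a unique fixed point $\phi^*$, every orbit is often bounded, and*
$$\lim_{N\to\infty}\frac1{B_N}\sum_{n=1}^Nb_n\|T^n\phi-\phi^*\|=0\qquad\text{for all }\phi\in F_w(X).\tag{11}$$

*(ii) $T$ has no fixed point, no orbit is often bounded, and*
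$$\lim_{N\to\infty}\frac1{B_N}\sum_{n=1}^Nb_n\|T^n\phi\|=\infty\qquad\text{for all }\phi\in F_w(X).\tag{12}$$

**Proof:** Suppose that the orbit of $\phi$ is not often bounded. Apply (6) to $Z=\{n:\|T^n\phi\|\le r\}$ and the sequence $b_1,\dots,b_N,0,0,\dots$. It shows that the lower limit of the means in (12) is at least $r$. As $r$ is arbitrary, these means tend to infinity. Together with Corollary 1, this gives (ii) when there is no fixed point.

Now let $\phi^*$ be a fixed point. It is unique by Lemma 3. By **P3**, the mean in (11) is at most
$$L\sum_mw_m\|\phi-\phi^*\|_m\min\{B_m/B_N,1\},$$
which tends to zero by dominated convergence. The means in (12) are then bounded. By the first paragraph, every orbit is often bounded. □

**Remark 1:** The estimate **P3** is related to the absolute Cesàro bounds for linear weighted shifts in Bermúdez et al. (2020). For $b_j=1/j$, formula (11) says that the logarithmic means of the iterates converge in norm. This applies to Example 1.

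## 4. The decision model and main results

We use the Markov decision process of Matkowski and Nowak (2011). Its data are:

- a measurable state space $X$, with measurable sets $K_j$ as in Section 2;
- nonempty compact action sets $A(x)$ in a separable metric space, depending measurably on $x$;
- a measurable return function $u(x,a)$ and a transition probability $q(\cdot|x,a)$;
- the discount factor $\beta$.

We impose one of their two regularity conditions.

**C1:** $X$ is metric, the $K_j$ are compact, and their interiors cover $X$. The mappings $A$ and $u$ are continuous, and so is $(x,a)\mapsto\int v(y)\,q(dy|x,a)$ for each continuous $v$ with compact support. In this case $F(X):=C(X)$.

**C2:** The functions $a\mapsto u(x,a)$ and $a\mapsto q(D|x,a)$ are continuous for each state $x$ and each measurable set $D$. In this case $F(X):=M(X)$.

Put $h(x):=\max_{a\in A(x)}|u(x,a)|$. The next assumption corresponds to their condition **D2**, with $\gamma<1$ replaced by $\gamma<\infty$ and (3).

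**D3:** We have $q(K_{j+1}|x,a)=1$ whenever $x\in K_j$ and $a\in A(x)$. The weights are positive, $\gamma<\infty$, condition (3) holds, and $\|h\|<\infty$.

For a policy $\pi$ let
$$J_n(x,\pi):=\mathbb E_x^\pi\sum_{t=1}^n\beta^{t-1}u(x_t,a_t),\qquad v_n(x):=\sup_\pi J_n(x,\pi).$$
If $u$ is bounded from below or from above, then $J(x,\pi):=\lim_nJ_n(x,\pi)$ exists in $[-\infty,\infty]$. The Bellman equation is $v=Tv$, where
$$Tv(x):=\max_{a\in A(x)}\Big[u(x,a)+\beta\int_Xv(y)\,q(dy|x,a)\Big].\tag{13}$$

**Proposition 3:** *Assume* **D3** *and either* **C1** *or* **C2**.

*(a) The Bellman equation has at most one solution $v^*\in F_w(X)$. It has one if $\{v_n\}$ is often bounded. If $\{v_n\}$ is bounded, then its arithmetic means converge locally to $v^*$.*

*(b) If $\{b_j\}$ is regular, then $v^*$ exists if and only if $\{v_n\}$ is often bounded. In that case $B_N^{-1}\sum_{n\le N}b_n\|v_n-v^*\|\to0$.*

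*(c) If $v^*$ exists, then there is a stationary policy $\varphi^*$ such that*
$$\limsup_{n\to\infty}\big[J_n(x,\varphi^*)-J_n(x,\pi)\big]\ge0\qquad\text{for all }x\text{ and }\pi.$$
*If, in addition, $u$ is bounded from below or from above, then $v^*(x)=J(x,\varphi^*)=\sup_\pi J(x,\pi)$ for all $x$.*

**Proof:** Let $v\in F(X)$. For $x\in K_j$, the integral in (13) involves only the values of $v$ on $K_{j+1}$.

Under **C1**, $v$ agrees there with a continuous function of compact support. So the bracket in (13) is continuous, and $Tv$ is continuous by Berge's maximum theorem. Under **C2**, the bracket is measurable, and it is continuous in $a$. For such functions the maximum is measurable and is attained by a measurable selector, see Lemma 1 in Matkowski and Nowak (2011).

In both cases $T$ satisfies (2), and (4) gives $\|Tv\|\le\|h\|+\gamma\|v\|$. Thus $T$ maps $F_w(X)$ into itself. Backward induction gives $v_n=T^n\mathbf 0$. Now (a) follows from Lemma 3 and Corollary 1, and (b) from Proposition 2.

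For (c), let $\varphi^*$ be a measurable selector attaining the maximum in (13) for $v=v^*$. Let $T_*$ be the operator on $M_w(X)$ obtained by putting $a=\varphi^*(x)$ in (13). Then $T_*$ satisfies (2), $T_*v^*=v^*$ and $T_*^n\mathbf 0=J_n(\cdot,\varphi^*)$. Property **P2** for $T$ and for $T_*$ yields
$$\sum_{n\ge1}b_{j+n}\big(\|v_n-v^*\|_j+\|J_n(\cdot,\varphi^*)-v^*\|_j\big)\le2L_j\|v^*\|.$$
By (3), for each $x$ there is a sequence of horizons tending to infinity along which both $v_n(x)$ and $J_n(x,\varphi^*)$ tend to $v^*(x)$. Since $J_n(x,\pi)\le v_n(x)$, both assertions follow. □

**Remark 2:** Under **C1** and **D3**, a bound on the finite-horizon values thus produces a *continuous* solution, without any equicontinuity assumption. The second operator in Example 2 shows that this can fail whenever the series in (3) converges.

## 5. Extensions to other norms and to unbounded shocks

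The sum norm (1) may look like one choice among many. We now show that it governs a whole class of norms.

Let $\nu:[0,\infty)^{\mathbb N}\to[0,\infty]$ be monotone, subadditive and positively homogeneous. Assume that it is lower semicontinuous for coordinatewise convergence and finite on finitely supported sequences. Put
$$\|\phi\|_\nu:=\nu(\|\phi\|_1,\|\phi\|_2,\dots).$$
Weighted $\ell^p$ norms, $1\le p\le\infty$, are examples of such $\nu$.

**Proposition 4:** *Proposition 1, with $\|\cdot\|_\nu$ in place of the norm (1), holds for all spaces $F(X)$ if and only if*
$$\nu(\beta^{-1},\beta^{-2},\dots)=\infty.\tag{14}$$
*Here (14) takes the place of (3).*

**Proof:** If (14) fails, then both sets $E$ in Example 2 are bounded for $\|\cdot\|_\nu$. So uniqueness and existence both fail.

Assume (14). It suffices to find weights satisfying (3) such that $\|\phi\|\le\|\phi\|_\nu$ for all $\phi$. The set $P:=\{e\in\mathbb R^{\mathbb N}:\nu(|e|)\le1\}$ is closed and convex, and it contains zero. Let $e^l_j:=\beta^{-j}$ for $j\ge l$ and $e^l_j:=0$ otherwise. By (14) and subadditivity, $\nu(e^l)=\infty$, so $2^{-l}e^l\notin P$.

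The Hahn–Banach theorem gives a finitely supported sequence $y^l$ with
$$\sum_jy^l_je_j\le1\quad\text{for all }e\in P,\qquad\sum_jy^l_je^l_j>2^l.$$
The set $P$ is stable under changing the signs of coordinates and replacing coordinates by zero. We may therefore assume that $y^l\ge0$ and that $y^l_j=0$ for $j<l$. By homogeneity, $\sum_jy^l_je_j\le\nu(e)$ for all $e\ge0$. The weights $w_j:=\sum_{l\le j}2^{-l}y^l_j$ have the required properties. □

**Remark 3:** For $\nu(e)=\sup_je_j/r_j$ with $r_j>0$, condition (14) reads $\inf_j\beta^jr_j=0$. This case contains the existence and uniqueness theorem of Martins-da-Rocha and Vailakis (2010), specialized to mappings satisfying (2).

Next we allow the state to leave $K_{j+1}$ in one step. In the rest of this section $b_j$ stands for $w_j\lambda^j$, with $\lambda$ as follows.

**D4:** There are a probability distribution $\{p_k\}$ on $\mathbb N_0$ and numbers $\mu>\lambda>1$ such that $\beta\sum_kp_k\lambda^k=1$, $\sum_kp_k\mu^k<\infty$, and
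$$q(X\setminus K_{j+k}|x,a)\le\sum_{i>k}p_i\qquad\text{for }j\in\mathbb N,\ k\in\mathbb N_0,\ x\in K_j,\ a\in A(x).$$
The sequence $b_j=w_j\lambda^j$ is regular and satisfies (3), and $\|h\|<\infty$.

The case $p_1=1$, $\lambda=1/\beta$ gives back bounded shocks. The requirement on $q$ also holds for $x_{t+1}=\xi_t(x_t-a_t)$ with $0\le a_t\le x_t$ and i.i.d. lognormal $\xi_t$. One takes $K_j=[0,2^j]$ and the distribution of $\max\{0,\lceil\log_2\xi_t\rceil\}$.

**Proposition 5:** *Proposition 3 remains true with* **D4** *in place of* **D3**.

**Proof:** We show that $T$ maps $F_w(X)$ into itself and satisfies **P1**–**P3**. The same estimates hold for $T_*$. They also hold with $|u|$ in place of $u$, so that all $J_n$ are well defined. The earlier proofs then apply unchanged.

Put $f_k:=\beta p_k\lambda^k$. This is a probability distribution with geometrically decaying tails. With $\alpha:=\log_2\kappa$, regularity gives
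$$b_i\le\kappa(m/i)^\alpha b_m\qquad\text{for }i\le m.\tag{15}$$
In particular, $1/b_m$ grows at most polynomially.

Let $v\in F_w(X)$ and $x\in K_j$. Since $\|v\|_{j+k}$ increases with $k$, stochastic domination yields
$$\int_X|v|\,dq(\cdot|x,a)\le\sum_{k\ge0}p_k\|v\|_{j+k},\qquad\int_{X\setminus K_{j+N}}|v|\,dq(\cdot|x,a)\le\sum_{k>N}p_k\|v\|_{j+k}.\tag{16}$$
We have $\beta p_k\|v\|_{j+k}\le\lambda^j\|v\|f_k/b_{j+k}$, so these series converge uniformly for $v$ in a bounded set. By truncating $v$, we see that the bracket in (13) has the continuity properties used before.

For $v,v'\in F_w(X)$ put $e_m:=\lambda^{-m}\|v-v'\|_m$, so that $\|v-v'\|=\sum_mb_me_m$. By (16),
$$\lambda^{-j}\|Tv-Tv'\|_j\le\sum_kf_ke_{j+k}.\tag{17}$$
Hence, by (15), $T$ is Lipschitz with constant $\kappa\sum_kf_k(1+k)^\alpha$. Since $\|T\mathbf 0\|\le\|h\|$, it maps $F_w(X)$ into itself and bounded sets to bounded sets. The uniform convergence of the series in (17) gives **P1** for $k=1$, and induction gives it for all $k$.

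Let $S_n$ be a random walk with $S_0=0$ and step distribution $\{f_k\}$. Iterating (17), we get
$$\lambda^{-j}\|T^nv-T^nv'\|_j\le\sum_{m\ge0}\mathbb P(S_n=m)\,e_{j+m}.\tag{18}$$
By the exponential Markov inequality, there are $\varepsilon\in(0,1)$ and $\theta>0$ such that
$$\mathbb P(S_n\ge y)\le\exp(-\theta y)\qquad\text{whenever }n\le\varepsilon y.\tag{19}$$
The walk is nondecreasing and $f_0\le\beta$, so $\sum_n\mathbb P(S_n=m)\le1/(1-\beta)$. Use (19) for $n\le\varepsilon m$, and (15) or monotonicity for $n>\varepsilon m$. This gives
$$\sum_{n\ge0}b_{j+n}\mathbb P(S_n=m)\le b_1(m+1)\exp(-\theta m)+\frac{\kappa\varepsilon^{-\alpha}}{1-\beta}\,b_{j+m}\le D_jb_{j+m},\tag{20}$$
where $D_j$ does not depend on $m$. Now (18) and (20) imply **P2** with $L_j=\lambda^jD_j$.

Finally, (18) gives $\sum_{n=1}^Nb_n\|T^nv-T^nv'\|\le\sum_m\Gamma_{m,N}\,e_m$, where
$$\Gamma_{m,N}:=\sum_{n=1}^Nb_n\sum_{i=0}^{m-1}\mathbb P(S_n=i)\,b_{m-i}.$$
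From $b_n\le\kappa b_{n+1}$, (20) with $j=1$, and (9), we obtain
$$\Gamma_{m,N}\le\kappa D_1\sum_{i=0}^{m-1}b_{1+i}b_{m-i}\le2\kappa^2D_1b_mB_m.$$
If $m\le2N/\varepsilon$, then $B_m\le2B_N/\varepsilon$, because $\{b_j\}$ is nonincreasing. If $m>2N/\varepsilon$, we split the inner sum at $i=m/2$ and use (19) to get
$$\Gamma_{m,N}\le B_N\big(\kappa b_m+b_1\exp(-\theta m/2)\big).$$
In either case $\Gamma_{m,N}\le Lb_m\min\{B_m,B_N\}$, with $L$ independent of $m$ and $N$. This is **P3**. □

## 6. An application to a one-sector model of stochastic optimal growth

Consider the model with additive shocks from Example 3 of Matkowski and Nowak (2011). Here $X=[0,\infty)$, $A(x)=[0,x]$, $u(x,a)=U(a)$ and
$$x_{t+1}=R(x_t-a_t)+\xi_t,$$
where $R>1$ and the $\xi_t$ are i.i.d. with values in $[0,z]$, $z>0$. We assume that $U$ is continuous and nonnegative.

Put $\bar y:=z/(R-1)$ and $K_j:=[0,(R^j-1)\bar y]$. Then **C1** holds, and $q(K_{j+1}|x,a)=1$ for $x\in K_j$. For sublinear $U$, and for every $U$ when $\beta R>1$, our criterion turns out to cover all cases in which the problem has a finite value.

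**Proposition 6:** *Suppose that $\beta R>1$, or that $U(a)/a\to0$ as $a\to\infty$. The following are equivalent.*

*(i) $\sup_\pi J(x,\pi)<\infty$ for some $x>0$.*

*(ii) There are regular weights for which* **D3** *holds and $\{v_n\}$ is bounded.*

*In this case the optimal return function is the unique solution of the Bellman equation in $C_w(X)$, and a stationary optimal policy exists.*

**Proof:** By Proposition 3, (ii) implies (i) and the last assertion. Assume (i).

For a sequence $c_0,c_1,\ldots\ge0$, call $\sum_tR^{-t}c_t$ its cost and $\sum_t\beta^tU(c_t)$ its utility. Let $V(y)$ be the supremum of the utilities of sequences with cost at most $y$. Every sequence with cost at most $x$ can be consumed from the initial stock $x$, whatever the shocks. Conversely, every realized consumption path has cost at most $x+\bar y$. Hence
$$V(x)\le\sup_\pi J(x,\pi)\le V(x+\bar y).\tag{21}$$
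Postponing consumption by one period shows that $\beta V(Ry)\le V(y)$. Since $V$ is nondecreasing and finite at one positive point, it is finite everywhere. Moreover, $\eta_j:=\beta^jV(R^j\bar y)$ is nonincreasing. We claim that $\eta_j\to0$.

If $\beta R\le1$, then by hypothesis, for each $\varepsilon>0$ there is a constant $L$ with $U(a)\le\varepsilon a+L$. It follows that $V(y)\le\varepsilon y+L/(1-\beta)$, so $\lim_j\eta_j\le\varepsilon\bar y$. This proves the claim in this case.

Let $\beta R>1$, and suppose that $\eta_j>\eta>0$ for all $j$. Fix $s\in\mathbb N$. For each $j$ there is a finite consumption sequence with cost at most $R^j\bar y$ and utility above $\eta\beta^{-j}$. Postponed by $j+s$ periods, it becomes a finite block with cost at most $R^{-s}\bar y$ and utility above $\beta^s\eta$. Since $j$ is arbitrary, we can place $\lfloor R^s\rfloor$ such blocks on disjoint sets of dates. Thus $V(\bar y)\ge\lfloor R^s\rfloor\beta^s\eta$, which is impossible for large $s$. The claim is proved.

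Choose $N_l\ge2^l$ with $\sum_jg_{N_l}(j)\eta_j\le2^{-l}$. Define $b_j$ by (5) and put $w_j:=b_j\beta^j$. By (21), we have $0\le v_n\le V(R^j\bar y)$ on $K_j$. So $\|v_n\|\le\sum_jb_j\eta_j\le1$ for all $n$. As $h=v_1$, assumption **D3** holds. □

**Example 4:** (*The critical discount factor*) Let
$$U(a)=\frac{a^\sigma}{\log^\tau(3+a)},\qquad0<\sigma<1,\quad\tau>0,\quad\beta R^\sigma=1.$$
Write $c_t=R^ty_t$ with $\sum_ty_t\le1$. Then $\beta^tU(c_t)=y_t^\sigma/\log^\tau(3+R^ty_t)$. This is at least a positive constant times $y_t^\sigma(1+t)^{-\tau}$. It is at most a constant times the same quantity if $y_t\ge R^{-t/2}$, and at most $R^{-\sigma t/2}$ otherwise.

By Hölder's inequality and its converse, $V(1)$ is finite exactly when $\sum_t(1+t)^{-\tau/(1-\sigma)}<\infty$. In view of (21), the conditions of Proposition 6 hold if and only if $\tau>1-\sigma$.

If nothing is consumed from $x_1=1$ on, then
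$$\beta^t\,\mathbb E\,h(x_{t+1})\ge\beta^tU(R^t)\ge\text{const}\cdot(1+t)^{-\tau}.$$
Condition **D2** of Matkowski and Nowak (2011) and the weighted norm condition of Wessels (1977) both force the left side to decay geometrically. They therefore fail for every $\tau$, however the sets and weights are chosen. The summability assumption (B6) in the preprint version of Rincón-Zapatero (2024) fails for $1-\sigma<\tau\le1$.

**Remark 4:** In this model $\{v_n\}$ is monotone. Once $\eta_j\to0$ is known, existence could also be obtained by a transversality argument. The point of Proposition 6 is that, under its hypotheses, the norms (1) and condition (3) miss no case with finite value. For returns of both signs, monotonicity is lost, and Proposition 3 also covers oscillating value iteration, as in Example 1.
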